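\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\Lie}{\mathcal L}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Wh}{\operatorname{Wh}}
\newcommand{\step}[2]{\medskip\noindent{\it Step #1 (#2).}}

\begin{document}

\title[An obstruction to Lie-bracket-based Lyapunov functions]{A $K$-theoretic obstruction to smooth Lie-bracket-based Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterated Lie brackets of length $\le k$ were brought into the Lyapunov inequality of a driftless control system in order to obtain smooth solutions where the classical inequality has none. We study the converse problem for these smooth {\it degree-$k$ Control Lyapunov Functions}. The main result is a polynomial driftless system, in dimension at most $26$, whose origin is made uniformly globally asymptotically stable by a $C^\infty$ almost periodic feedback, and which has no $C^1$ degree-$k$ Control Lyapunov Function for any $k$. This remains true locally, and after any finite number of integrators has been added. A smooth variant, with a ball as target, has no such function either, although a $C^\infty$ periodic feedback stabilizes it exponentially. The cause is Wall's finiteness obstruction of an orbit, here an ideal class of the $23$rd cyclotomic field. In the positive direction, within a class of homogeneous systems containing the example, time-varying stabilizability does yield a smooth degree-$k$ Control Lyapunov Function if the state dimension is at most $5$, or if the links of the exceptional orbits have dimension at least $6$ and trivial Whitehead group. Finally, for any smooth driftless system, such a function exists exactly when a degree-$k$ sampled feedback stabilizes the origin robustly with respect to measurement errors.
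\end{abstract}

\maketitle

\subsection*{Keywords} Converse Lyapunov theorems, Lie brackets, time-varying feedback, dynamic feedback, finiteness obstruction.

\subsection*{AMS Subject classification codes} 93D30, 93D15, 93B27, 57Q12.

\section{Introduction}

Let us start from the classical picture for a driftless control system
\begin{equation}\label{sys}
\dot y=\sum_{i=1}^m f_i(y)\,a^i,\qquad y\in\R^n,
\end{equation}
with the origin as target. The system is {\it asymptotically controllable} if every state can be steered towards the origin, with suitably uniform bounds on overshoot and time. It is {\it sample stabilizable} if this can be done by holding, on short intervals, the values of a possibly discontinuous feedback. A {\it Control Lyapunov Function} (CLF) is a proper, positive definite function which at each $y\ne0$ decreases along one of the fields $\pm f_i$. If nonsmooth functions are allowed, a CLF exists exactly when the first two properties hold \cite{CLSS,Rif}. Smooth CLFs are much rarer. They yield continuous time-invariant feedbacks \cite{Art}, and these are ruled out in the simplest nonholonomic examples \cite{Bro}.

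To recover smoothness, Motta and Rampazzo \cite{MR} proposed to ask only for a decrease along some iterated Lie bracket of length $\le k$. The resulting functions are the {\it degree-$k$ CLFs}. Fusco, Motta and Rampazzo \cite{FMR1,FMR2} added an integral cost, which leads to {\it degree-$k$ Minimum Restraint Functions} (MRFs), and defined a matching {\it degree-$k$ sample stabilizability}. They went from an MRF to stabilizability and from there to controllability, and they raised the converse problem in \cite{FMR1}. For nonsmooth functions the converse needs no brackets: Lai and Motta \cite{LM} obtained a continuous MRF of degree $1$. Likewise, without a cost, degree-$k$ sample stabilizability reduces to the classical notion \cite[Sec.~4]{FMR1}. What is left is the converse problem in which the brackets matter: {\it which systems have a smooth degree-$k$ CLF for some $k$?}

Asymptotic controllability is not enough. In Artstein's system $\dot z=az^2$ on $\mathbb C$ \cite{Art}, all brackets vanish and any candidate function has a maximum on each invariant circle. However, no continuous feedback stabilizes that system, even if it depends on time. The natural candidate for a converse theorem is therefore the reverse of the implication
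\begin{equation}\label{chain}
\framebox{\bf smooth degree-$k$ CLF}\implies\framebox{\bf smooth time-varying stabilizer}.
\end{equation}
This implication goes back to Coron \cite{C92,C94}; see \cite{ZG} for explicit feedbacks when $k=2$. In those constructions, the dependence on time serves to generate Lie brackets. Reversing \eqref{chain} would mean that, for a driftless system, it can achieve nothing more.

Our main result (Theorem \ref{main}) shows that \eqref{chain} cannot be reversed, even for polynomial systems and even if finitely many auxiliary states are allowed. The vector fields of the example are in involution, so that brackets give no new direction at all. Nevertheless a time-varying feedback stabilizes the origin, while no continuous time-invariant feedback does, whether static or dynamic. The necessary conditions of Brockett \cite{Bro}, Coron \cite{C90} and Kvalheim \cite{Kv} are all satisfied. The proof has two parts.
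\begin{enumerate}
\item {\it The obstruction.} Let $E$ be an invariant manifold which is closed in $\R^n\setminus\{0\}$. A time-varying stabilizer deforms $E$ into a compact subset of itself. A smooth degree-$k$ CLF does more, since its level sets provide a compact model of $E$. The gap between these two properties is measured by Wall's invariant in the projective class group of $\pi_1(E)$. For fields vanishing at the origin, we show that this invariant also obstructs every extension by integrators, although the level sets in the extended manifold are no longer compact (Theorem \ref{obstruction}).
\item {\it The realization.} We construct a closed manifold with an angular coordinate, on which three successive flows make the angle of {\it every} point decrease, although the associated cyclic cover has nonzero Wall invariant. This cover is then realized as an orbit, by cutting an algebraic cone with a logarithmic spiral.
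\end{enumerate}

The topological prototype of this phenomenon is due to Siebenmann: an end of a manifold may be compressible by isotopies without having a collar \cite{S65,S73}. The construction of the three flows is a variant of Stallings' engulfing argument \cite{St1}. In stability theory, the topology of level sets and attractors was studied in \cite{Wil,GS}, and Whitehead torsion is mentioned in \cite[Sec.~5]{Kv} in connection with homotopies of stable vector fields. To our knowledge, no obstruction to feedback stabilization coming from algebraic $K$-theory has been given before.

Two converse theorems complete the picture. For a class of homogeneous systems which contains the example, \eqref{chain} can be reversed in low dimension, and in high dimension when the relevant Whitehead groups vanish (Theorem \ref{positive}). For arbitrary smooth systems and for each fixed $k$, smooth degree-$k$ CLFs correspond to degree-$k$ feedbacks which tolerate measurement errors (Theorem \ref{robust}). This last statement adapts a theorem of Ledyaev and Sontag \cite{LS}.

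The rest of this section collects notation and the topological results that we use. Section \ref{sec_def} contains the definitions and the obstruction. The main result is proved in Section \ref{sec_main}, and the two converse theorems in Section \ref{sec_comp}.

\subsection{Notation and preliminaries}
We set $\R^n_*:=\R^n\setminus\{0\}$ and $A:=\{\pm e_1,\dots,\pm e_m\}$. Smooth means $C^\infty$, and $f_1,\dots,f_m$ are always smooth on $\R^n$. The {\it degree} of an iterated bracket of the $f_i$ is the number of fields occurring in it, counted with repetition. We write $\Lie(y)$ for the span at $y$ of the brackets of all degrees $\ge1$. A continuous map $\beta:[0,+\infty[^2\to[0,+\infty[$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is increasing and vanishes at $0$, and each $\beta(r,\cdot)$ decreases to $0$.

A CW complex, for instance a smooth manifold with or without boundary, is {\it finitely dominated} if its identity map is homotopic to a map with relatively compact image. Equivalently, it is a homotopy retract of a finite complex. It is {\it homotopy finite} if it is homotopy equivalent to a finite complex. For a group $\pi$, we denote by $\widetilde K_0(\Z[\pi])$ the Grothendieck group of finitely generated projective $\Z[\pi]$-modules modulo the free ones. Only the following classical facts about it are needed; see also \cite{FeRa,Var}.
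\begin{itemize}
\item[\bf(W1)] (Wall \cite{Wall}) A connected, finitely dominated complex $X$ has a homotopy invariant $\sigma(X)\in\widetilde K_0(\Z[\pi_1X])$, which vanishes if and only if $X$ is homotopy finite. If $\pi$ is finitely presented, each element of $\widetilde K_0(\Z[\pi])$ equals $\sigma(X)$ for a connected $X$ with $\pi_1X=\pi$ which is a homotopy retract of a finite complex of dimension $\le3$.
\item[\bf(W2)] (Siebenmann \cite{S65}) Let $X=X_1\cup X_2$, where the subcomplexes $X_1$, $X_2$ and $X_0=X_1\cap X_2$ are connected and finitely dominated. Then $\sigma(X)=\sigma(X_1)+\sigma(X_2)-\sigma(X_0)$, all terms being pushed forward to $\widetilde K_0(\Z[\pi_1X])$.
\item[\bf(W3)] (Mather \cite{Mat}, Gersten \cite{Ger}) If $X$ is a homotopy retract of a finite complex, then $X\times S^1$ is homotopy equivalent to the mapping torus of a self-map of that complex. Moreover, $X\times S$ is homotopy finite for every finite connected complex $S$ with zero Euler characteristic.
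\item[\bf(W4)] (Rim \cite{Rim}; see \cite[\S3]{Mil}) For $\pi=\Z/23$, the group $\widetilde K_0(\Z[\pi])$ is the ideal class group of $\mathbb Q(e^{2\pi i/23})$, which has order $3$.
\end{itemize}

\section{Degree-$k$ Lyapunov functions and the finiteness obstruction}\label{sec_def}

\subsection{Lyapunov functions and stabilizers}
The target $\T$ is the origin, except in Corollary \ref{ball}, where it is a closed ball.

\begin{definition}[Degree-$k$ CLF]\label{clf}
Let $U$ be continuous on an open neighbourhood $\Omega$ of $\T$, zero on $\T$, and positive and of class $C^1$ on $\Omega\setminus\T$. We call $U$ a {\em local $C^1$ degree-$k$ CLF} if
\begin{equation}\label{HJ}
\min_{B,\,\pm}\ \pm\langle DU(y),B(y)\rangle<0\qquad\forall y\in\Omega\setminus\T,
\end{equation}
where $B$ ranges over the brackets of $f_1,\dots,f_m$ of degree $\le k$. We call $U$ {\em global} if $\Omega=\R^n$ and $U$ is proper, and {\em smooth} if it is smooth outside $\T$.
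\end{definition}

The inequality defining a degree-$k$ MRF in \cite{FMR2} contains an additional nonnegative cost term. Hence a $C^1$ degree-$k$ MRF is a $C^1$ degree-$k$ CLF, and our nonexistence results apply to every cost.

\begin{definition}[Extension by integrators]
For $j\ge0$, the {\em $j$-th extension} of \eqref{sys} is the driftless system on $\R^n\times\R^j\ni(y,w)$ with vector fields $f_1,\dots,f_m,\partial_{w_1},\dots,\partial_{w_j}$ and target $(0,0)$.
\end{definition}

\begin{definition}[Time-varying stabilizer]\label{tv}
A smooth map $u:\R\times\R^n_*\to\R^m$ is a {\em time-varying stabilizer} if the field $F(t,y):=\sum_if_i(y)u^i(t,y)$ has the following two properties. First, $|F(t,y)|/|y|$ is bounded for $t\in\R$ and $0<|y|\le1$. Second, for some $\beta\in\mathcal{KL}$, all solutions of $\dot y=F(t,y)$ satisfy
\begin{equation}\label{KL}
|y(t)|\le\beta(|y(t_0)|,t-t_0)\qquad\forall t\ge t_0.
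\end{equation}
\end{definition}

Thus solutions exist for all future times and remain in $\R^n_*$. Estimate \eqref{KL} is the usual form of uniform global asymptotic stability.

\subsection{The obstruction}
By a {\it closed invariant manifold} we mean a connected submanifold $E\subset\R^n_*$ without boundary, closed as a subset of $\R^n_*$, to which all the $f_i$ are tangent. All brackets are then tangent to $E$.

\begin{theorem}\label{obstruction}
Assume that $f_1(0)=\dots=f_m(0)=0$ and that \eqref{sys} has a time-varying stabilizer. Let $E$ be a closed invariant manifold. Then:
\begin{itemize}
\item[(i)] $E$ is finitely dominated;
\item[(ii)] if, for some $j\ge0$ and $k\ge1$, the $j$-th extension of \eqref{sys} has a local $C^1$ degree-$k$ CLF, then $\sigma(E)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ and $\beta$ be as in Definition \ref{tv}, and let $\varphi_t$ be the flow of $F$ from time $0$ to time $t\ge0$. It maps $E$ into $E$. For a regular value $r$ of $|y|$ on $E$, set $E_{\le r}:=E\cap\{|y|\le r\}$.

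\step{1}{finite domination}
We first show that $E_{\le r}$ is finitely dominated. Take a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[0,r/2]$ and $0$ on $[r,+\infty[$. For $x\in E_{\le r}$, solve
\[
\frac{d}{d\lambda}(\tau,y)=-\chi(|y|)\,\big(1,F(\tau,y)\big),\qquad(\tau,y)(0)=(0,x).
\]
This solution runs backwards along a trajectory of $F$. It satisfies $|y|\le r$ and, by \eqref{KL}, $\beta(|y|,0)\ge|x|$. So it exists for all $\lambda\ge0$ and stays in $E_{\le r}$.

Choose a continuous $T(x)>0$ with $\beta(r/2,T(x))<|x|$. If we had $|y|\le r/2$ on all of $[0,T(x)]$, then $\tau=-\lambda$ there, and \eqref{KL} would give $|x|\le\beta(r/2,T(x))$. Hence $|y|>r/2$ at some point of this interval, and \eqref{KL} yields $\beta(|y(T(x))|,0)\ge r/2$. Therefore $(x,\mu)\mapsto y(\mu T(x))$, $\mu\in[0,1]$, deforms $E_{\le r}$ within itself into a compact set.

Now choose a continuous $T'(x)>0$ on $E$ with $\beta(|x|,T'(x))<r$. The homotopy $\varphi_{\mu T'(x)}(x)$ deforms $E$ into $E_{\le r}$. This proves (i).

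\step{2}{normalization}
Let $U(y,w)$ be as in (ii). We compose $U$ with a $C^1$ function which vanishes at $0$ and whose derivative is positive on $]0,+\infty[$ and tends to zero fast enough at $0$. This makes $U$ of class $C^1$ at the origin too. By adding the squares of one or two new variables, we may then assume that $j$ is even and positive.

A partition of unity gives a smooth vector field $Y$ on a punctured neighbourhood of $(0,0)$ such that $YU<0$ and $Y$ is locally a combination of brackets and of the $\partial_{w_i}$. By Whitney approximation on this punctured neighbourhood, we may assume that $U$ is smooth there. After rescaling $Y$, we have $YU=-U$.

From now on we work in a small closed ball around $(0,0)$, and we fix $c>0$ below the minimum of $U$ on its boundary. The field $Y$ is tangent to $\{y=0\}$, since all brackets vanish at the origin. It is also tangent to $\widehat E:=E\times\R^j$, which is closed in $\{y\ne0\}$. So its flow preserves $\widehat E$. Set
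\[
V:=\widehat E\cap\{U\le c\},\qquad\Sigma:=\widehat E\cap\{U=c\}.
\]
Then $\Sigma$ is a manifold, and the flow of $Y$ identifies $V$ with $\Sigma\times[0,+\infty[$.

\step{3}{$\Sigma$ is homotopy equivalent to $E$}
Choose $r_1>0$ such that $Q:=\{|y|\le r_1,\ |w|\le r_1\}$ lies in $\{U<c\}$, and $r_2\in\,]0,r_1]$ such that $\beta(r_2,0)\le r_1$. Consider a map of pairs $(D^i,\partial D^i)\to(\widehat E,V)$, where $D^i$ is a closed disc and $i\ge0$. Using the flow of $Y$ and the homotopy extension property, we deform it through maps of pairs until $\partial D^i$ is sent into $\{|y|\le r_2,\ |w|\le r_2\}$. Next we apply $(y,w)\mapsto(\varphi_t(y),e^{-t}w)$. The image of $\partial D^i$ stays in $Q\cap\widehat E\subset V$, and for large $t$ the image of the whole disc lies there. Hence the inclusion $V\subset\widehat E$ is a weak homotopy equivalence. By Whitehead's theorem, $\Sigma\simeq V\simeq\widehat E\simeq E$.

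\step{4}{$\Sigma$ is homotopy finite}
At the points $(0,w)$ of the compact hypersurface $\{U=c\}$, the field $Y$ has no $y$-component, so $D_wU\ne0$. It follows that $S:=\{w:U(0,w)=c\}$ is a closed manifold of odd dimension $j-1$. It also follows that the projection $(y,w)\mapsto y$ of $\{U=c\}$ is a proper submersion over a small ball around $0$. By Ehresmann's theorem, it is a trivial bundle with fibre $S$ over that ball. Thus, for a small regular value $r$ of $|y|$ on $E$,
\[
\Sigma\cap\{|y|\le r\}\cong E_{\le r}\times S.
\]
Each component of $S$ has zero Euler characteristic. By Step 1 and {\bf(W3)}, this part of $\Sigma$ is homotopy finite. The remaining part $\Sigma\cap\{|y|\ge r\}$ is a compact manifold, attached along its boundary. So $\Sigma$ is a homotopy pushout of finite complexes, hence homotopy finite. Step 3 and {\bf(W1)} give $\sigma(E)=0$.
\end{proof}

\section{Main result}\label{sec_main}

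In this section we show that the obstruction can be nonzero.

\begin{theorem}\label{main}
There exist $n\le26$ and homogeneous polynomial vector fields $f_1,\dots,f_m$ on $\R^n$ with the following properties.
\begin{itemize}
\item[(i)] System \eqref{sys} has a time-varying stabilizer $u$ which is smooth on all of $\R\times\R^n$, takes values in $\co A$, vanishes at $y=0$, and is a uniform limit of time-periodic maps.
\item[(ii)] It also has a $1$-periodic time-varying stabilizer, unbounded near the origin, whose closed-loop field is globally Lipschitz and globally exponentially stable.
\item[(iii)] For all $k\ge1$ and $j\ge0$, the $j$-th extension of \eqref{sys} has no local $C^1$ degree-$k$ CLF.
\item[(iv)] One has $\Lie(y)=\operatorname{span}\{f_1(y),\dots,f_m(y)\}$ for all $y$, and this space is $\R^n$ outside a proper algebraic cone. Moreover, some smooth time-invariant feedback on $\R^n_*$ gives a closed-loop field which is homotopic to $y\mapsto-y$ through nowhere vanishing fields.
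\end{itemize}
\end{theorem}

The last assertion shows that the degree and homotopy conditions of \cite{Bro,C90,Kv} do not detect (iii).

\subsection{A manifold on which all points can be made to descend}
By {\bf(W1)} and {\bf(W4)}, we fix a connected complex $X$, a homotopy retract of a finite complex of dimension $\le3$, such that $\sigma(X)$ has order $3$. By {\bf(W3)}, $X\times S^1$ is homotopy equivalent to a finite simplicial complex of dimension $\le4$ and zero Euler characteristic. We embed this complex in $\R^9$ and take the graph of a piecewise linear map to $\R^2_*$ which represents the projection onto $S^1$. Let $K\subset\R^2_*\times\R^9$ be a smooth compact regular neighbourhood of this graph, and let $K^\circ$ be its interior.

Write $\theta$ for the polar angle of the first two coordinates. Then $K\simeq X\times S^1$, with $\theta$ corresponding to the second factor. In particular, the infinite cyclic cover $\widetilde K$ defined by $\theta$ is homotopy equivalent to $X$. By the {\it variation of $\theta$} along a path we mean the integral of $d\theta$.

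The rotations of $S^1$ give a loop of self-maps of $X\times S^1$ based at the identity. We transport this loop to $K^\circ$ by a homotopy equivalence and its inverse, conjugate it by a homotopy to the identity, and smooth it. This gives a smooth family
\[
H_\tau:K^\circ\to K^\circ\quad(\tau\in\R),\qquad H_0=\mathrm{id},\qquad H_{\tau+1}=H_\tau,
\]
such that the variation of $\theta$ along each track $\tau\mapsto H_\tau(x)$ is $-2\pi$ per period.

Choose a smooth $q_0:\R^{11}\to\R$ with $K=\{q_0\le0\}$ and without critical points in the collar $\{-1\le q_0\le0\}$. Set $q:=\psi\circ q_0$, where $\psi$ is smooth, $\psi=-1$ on $]-\infty,-1]$, $\psi'>0$ on $]-1,+\infty[$, and $\psi(0)=0$. For $b\ge13$, define
\[
K_0:=\{q=-1\},\qquad N_b:=\{(x,z)\in\R^{11}\times\R^b:\ q(x)+|z|^2=0\}.
\]
Then $N_b$ is a compact regular hypersurface. It bounds a domain homotopy equivalent to $K$, so its Euler characteristic is zero. Let $E_b$ be its infinite cyclic cover defined by $\theta$. The projection $E_b\to\widetilde K$ is proper and onto, and its fibres are spheres of dimension $b-1$ or points. Hence $E_b$ and $N_b$ are connected.

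\begin{lemma}\label{descent}
For all $b\ge13$ and $M>0$, there is a smooth, $1$-periodic, time-dependent vector field $\xi_t$ on $N_b$ such that the variation of $\theta$ on $[0,1]$ is at most $-M$ along each of its trajectories.
\end{lemma}

\begin{proof}
We compose three flows. Set $K_\pm:=K_0\times\{(\pm1,0,\dots,0)\}\subset N_b$.

\step{1}{a flow from $K_-$ to $K_+$}
At a critical point of $z_1$ on $N_b$ one has $Dq(x)=0$ and $z_2=\dots=z_b=0$. So the critical set consists of the maximum set $K_+$ and the minimum set $K_-$. Let $Z^0$ be the gradient of $z_1$ on $N_b$. Given open neighbourhoods $O_\pm$ of $K_\pm$, the flow of $Z^0$ therefore carries $N_b\setminus O_-$ into $O_+$ in finite time.

The $x$-component of $Z^0$ is a multiple of $\nabla q(x)$. Hence $x$ either stays at a fixed point of $K_0$, or moves within a single gradient line of $q_0$ in the collar. These lines have bounded length. So the variation of $\theta$ along a trajectory of $Z^0$ is at most a constant $c_1$, whatever its duration.

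\step{2}{two flow boxes}
Each of the open sets $N^\pm:=N_b\cap\{\pm z_1>0\}$ is diffeomorphic to $K^\circ\times\R^{b-2}\times\R$, through the coordinates
\[
x,\qquad p=(z_3,\dots,z_b)/|z_1|,\qquad\tau=z_2/|z_1|.
\]
In these coordinates, $K_\pm=K_0\times\{0\}\times\{0\}$. Since $b-2\ge11$, we may regard $\R^{11}$ as a subspace of $\R^{b-2}$. The maps
\[
\iota_\tau:K^\circ\to K^\circ\times\R^{b-2},\qquad\iota_\tau(x):=(H_\tau(x),\tau x),
\]
form a smooth family of embeddings. Indeed, the second component is an embedding for $\tau\ne0$, and the first one is for $\tau=0$. By periodicity, there is $c_2$ such that, for $x\in K_0$, the variation of $\theta$ along $H_\cdot(x)$ on any interval $[\tau,\tau']$ is at most $c_2-2\pi(\tau'-\tau)$.

Fix $L>0$. By the isotopy extension theorem, there is a smooth family of diffeomorphisms $\Phi_\tau$ of $K^\circ\times\R^{b-2}$, for $|\tau|\le L+2$, with $\Phi_0=\mathrm{id}$ and $\Phi_\tau(x,0)=\iota_\tau(x)$ for $x\in K_0$. By compactness, $K_0\times\{0\}$ has an open neighbourhood $O$ with the following property. For $\zeta\in O$ and $-L-2\le\tau\le\tau'\le L+2$, the variation of $\theta$ along $\Phi_\cdot(\zeta)$ on $[\tau,\tau']$ is at most
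\begin{equation}\label{box}
c_2+1-2\pi(\tau'-\tau).
\end{equation}
We use $(\zeta,\tau)\mapsto(\Phi_\tau(\zeta),\tau)$ as new coordinates on the part $|\tau|<L+2$ of $N^\pm$. Take a smooth function $\chi\ge0$, compactly supported in $O\times\,]-L-2,L+2[$, which equals $1$ on $O'\times[-L-1,L+1]$ for a smaller open neighbourhood $O'$ of $K_0\times\{0\}$. In the new coordinates on $N^\pm$, set
\[
Z^\pm:=\chi(\zeta,\tau)\,\partial_\tau,\qquad O_\pm:=O'\times\,]-1,1[,
\]
and extend $Z^\pm$ by zero to $N_b$. Note that $O_\pm$ is a neighbourhood of $K_\pm$.

Along a nonconstant trajectory of $Z^\pm$, the coordinate $\zeta\in O$ is constant and $\tau$ increases. By \eqref{box}, the variation of $\theta$ along {\it any} forward trajectory is at most $c_2+1$. It is at most $c_2+1-2\pi L$ along a trajectory of duration $L$ which starts or ends in $O_\pm$.

\step{3}{composition}
Follow $Z^-$ for the time $L$. Then follow $Z^0$ for a fixed time, long enough to carry $N_b\setminus O_-$ into $O_+$. Finally, follow $Z^+$ for the time $L$. For every initial point, either the first arc ends in $O_-$ or the third arc starts in $O_+$. So the total variation of $\theta$ is at most $c_1+2(c_2+1)-2\pi L$. Since $c_1$ and $c_2$ do not depend on $L$, this is at most $-M$ for large $L$. We reparametrize the three flows on $[0,1]$, with zero speed near the junctions and the endpoints, and extend periodically.
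\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix $b\in\{13,14\}$ and set $n:=b+12$. In Steps 1--5 we construct a system on $\R^n$ which satisfies (i), (ii) and (iv), and which has a closed invariant manifold diffeomorphic to $E_b$. In Step 6 we show that (iii) holds for at least one of the two values of $b$.

\step{1}{an algebraic cone}
We use a classical approximation argument \cite{Sei}. Let $g_0:=q(x)+|z|^2$ on $\R^{n-1}$, and choose $R$ such that $\{g_0\le0\}$ lies in the open ball of radius $R$. Approximate $g_0$ in $C^1$ on the closed ball of radius $3R$ by a polynomial, and add to this polynomial $\big((|x|^2+|z|^2)/4R^2\big)^{D/2}$, with $D$ even and large. The result is a polynomial $g$ of degree $D$ with positive definite leading form. It is positive outside the ball of radius $R$ and $C^1$-close to $g_0$ inside. So $N:=\{g=0\}$ is a regular hypersurface, and it is the image of $N_b$ under an embedding close to the inclusion. This embedding changes $\theta$ by a small real-valued function. Hence Lemma \ref{descent} holds for $N$, and the cyclic cover of $N$ is diffeomorphic to $E_b$.

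Define
\[
G(y):=y_n^D\,g(y_1/y_n,\dots,y_{n-1}/y_n),\qquad C:=\{y\in\R^n_*:G(y)=0\}.
\]
The homogeneous polynomial $G$ is positive on $\{y_n=0\}\setminus\{0\}$. Thus $C$ is a regular hypersurface of $\R^n_*$ with two components, $C^+:=C\cap\{y_n>0\}$ and $-C^+$. Near $C$ we can write $y_1+iy_2=e^{h+i\theta}$, and we set
\[
\eta:=dh-d\theta .
\]
The map $y\mapsto(y_1/y_n,\dots,y_{n-1}/y_n,h)$ identifies $C^+$ with $N\times\R$, and it turns dilations into translations of $h$. The closed form $\eta$ takes the value $1$ on the radial field, which is tangent to $C$. So
\[
\mathcal D(y):=\ker DG(y)\cap\ker\eta(y),\qquad y\in C,
\]
is tangent to a foliation of $C$ with leaves of dimension $n-2$. One of these leaves is
\[
E:=\{y\in C^+:\ h\equiv\theta\ \text{ mod }2\pi\}.
\]
It is closed in $\R^n_*$, and it is by definition the cyclic cover of $N$. So $E\cong E_b$.

\step{2}{the vector fields}
Near $C$, the kernel of $\eta$ is spanned by the linear fields
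\[
(y_1-y_2)\partial_1+(y_1+y_2)\partial_2,\qquad y_1\partial_l,\quad y_2\partial_l\quad(3\le l\le n).
\]
Let $f_1,\dots,f_m$ be the fields
\begin{equation}\label{fields}
f_{PQ}:=(PG)\,Q-(QG)\,P\qquad\text{and}\qquad G\,y_i\,\partial_l\quad(1\le i,l\le n),
\end{equation}
where $P$ and $Q$ range over these linear fields. They are homogeneous polynomial fields of degree $D+1$, and they span $\R^n$ wherever $G\ne0$. At $y\in C$ they lie in $\mathcal D(y)$, and they span it. Indeed, $QG(y)\ne0$ for some $Q$, and if $v=\sum_Pc_PP(y)\in\mathcal D(y)$, then $\sum_Pc_Pf_{PQ}(y)=-QG(y)\,v$.

The $f_i$ are tangent to the leaves in $C$ and vanish at $0$, and so do their brackets. This proves the first sentence of (iv), and it shows that $E$ is a closed invariant manifold.

We claim that every smooth field $Y$ on $\R^n_*$ with $Y(y)\in\mathcal D(y)$ on $C$ can be written as $\sum_iu^if_i$ with smooth coefficients. Locally outside $C$ this is clear. Near a point of $C$, choose $n-2$ independent fields $f_{PQ}$ and complete them to a frame by two constant fields. The last two coefficients of $Y$ vanish on $C$, so they are smooth multiples of $G$. Moreover, $G\partial_l=\sum_i(y_i/|y|^2)\,Gy_i\partial_l$. A fixed partition of unity proves the claim.

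This procedure preserves smooth and periodic dependence on time. If $Y$ is positively homogeneous of degree $1$, we restrict the $u^i$ to the unit sphere and extend them as homogeneous functions of degree $-D$.

\step{3}{the periodic stabilizer}
A vector field $\xi$ on $N$ lifts to the field $\xi+d\theta(\xi)\,\partial_h$ on $C^+\cong N\times\R$. The lift is homogeneous of degree $1$ and takes values in $\mathcal D$. We transfer it to $-C^+$ by the map $y\mapsto-y$, which preserves $G$ and $\eta$. Using a fixed tubular neighbourhood and a fixed cutoff on the unit sphere, we extend it to a smooth field $\hat\xi$ on $\R^n_*$, positively homogeneous of degree $1$.

With $\xi_t$ from Lemma \ref{descent} and $\kappa>0$, set
\[
F(t,y):=\hat\xi_t(y)-\kappa\,G(y/|y|)^2\,y .
\]
By Step 2, $F=\sum_iu_0^if_i$, where $u_0$ is smooth on $\R\times\R^n_*$, is $1$-periodic in $t$, and is homogeneous of degree $-D$ in $y$. The direction $\omega=y/|y|$ obeys an equation on the sphere which does not involve $\kappa$. Hence
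\[
\log\frac{|y(1)|}{|y(0)|}=I(\omega(0))-\kappa\int_0^1G(\omega(t))^2\,dt,
\]
where $I$ is continuous and independent of $\kappa$.

On $C$, the function $\log|y|-h$ is bounded, and $\dot h=\dot\theta$ along trajectories. So $I\le-2$ on $C\cap S^{n-1}$ if $M$ is large, and then $I\le-1$ on an open neighbourhood of this set. On the compact complement of that neighbourhood, the integral has a positive lower bound, because $G(\omega(0))\ne0$. For large $\kappa$ we get $|y(1)|\le e^{-1}|y(0)|$ along every trajectory.

Write $s:=\log|y|$. Since $F$ is periodic and $\dot s$ is bounded, there is $c\ge1$ with
\begin{equation}\label{exp}
s(t)-s(t_0)\le c-(t-t_0)\qquad\forall t\ge t_0 .
\end{equation}
By homogeneity, $F$ is globally Lipschitz in $y$. This proves (ii).

\step{4}{the homotopy condition}
Since $N$ is connected and has zero Euler characteristic, it carries a nowhere vanishing field $\xi$. Consider $\hat\xi(y)-\kappa G(y/|y|)^2y$, which is a closed-loop field by Step 2. On a conic neighbourhood of $C$, its component tangent to the sphere is nonzero. Outside this neighbourhood, its radial component is negative for large $\kappa$. So the field is nowhere a nonnegative multiple of $y$, and the linear homotopy to $-y$ never vanishes. This completes the proof of (iv).

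\step{5}{a stabilizer which is smooth at the origin}
We cut $F$ into moves supported in spherical shells, and we perform each move slowly. Set $L:=3c$, with $c$ as in \eqref{exp}. For $\nu\in\Z$, the {\it $\nu$-th shell} is $\{(\nu-1)L<s<(\nu+2)L\}$. Take a smooth $\chi:\R\to[0,1]$, supported in $]-L,2L[$ and equal to $1$ on $[-2c,5c]$. The {\it $\nu$-th move} is the flow of $\chi(s-\nu L)F(t,y)$ from $t=0$ to $t=2L$.

This move sends $\{s\le(\nu+1)L\}$ into $\{s\le\nu L\}$. It suffices to check this for $\nu=0$. Estimate \eqref{exp} applies as long as $s\in[-2c,5c]$, so a trajectory with $s(0)\le3c$ never exceeds $4c$. By the same estimate, it meets $\{s\le-2c\}$ by the time $2L=6c$, and from then on it stays in $\{s\le-c\}$. Since the move fixes all points outside its shell, it follows that every move sends each set $\{s\le iL\}$, $i\in\Z$, into itself.

After a change of time, the $\nu$-th move is generated by a smooth feedback $v_\nu(t,y)$ with compact support in the product of $]0,1[$ and the $\nu$-th shell. Choose pairwise distinct powers $T_\nu$ of $3$, and define
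\[
P_\nu:=3\max_{|\nu'-\nu|\le2}T_{\nu'},\qquad
u(t,y):=\sum_{\nu\in\Z}\ \sum_{l\in\Z}\frac1{T_\nu}\,v_\nu\Big(\frac{t-T_\nu-lP_\nu}{T_\nu},y\Big).
\]
We take $T_\nu$ so large that the $\nu$-th inner sum has $C^{|\nu|}$ norm at most $2^{-|\nu|}/3$, for the $\ell^1$ norm on $\R^m$. Then $u$ is smooth on $\R\times\R^n$, takes values in $\co A$, and vanishes at $y=0$. It is the uniform limit of its partial sums in $\nu$, which are periodic.

Call the intervals $[T_\nu,2T_\nu]+lP_\nu$ the {\it slots} of $\nu$. Two distinct shells meet only if $|\nu-\nu'|\le2$, and in that case their slots are disjoint. Indeed, if $T_\nu<T_{\nu'}$, both $P_\nu$ and $P_{\nu'}$ are multiples of $3T_{\nu'}$. Modulo this number, the slots are the disjoint intervals $[T_\nu,2T_\nu]$ and $[T_{\nu'},2T_{\nu'}]$.

A closed-loop trajectory therefore performs one move at a time, and it is at rest between moves. Only its first move can be incomplete. After that, the integer $i=\lceil s/L\rceil$, read between moves, never increases. During a move, $s$ changes by less than $3L$. Hence
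\[
|y(t)|\le e^{7L}|y(t_0)|\qquad\forall t\ge t_0 .
\]
As long as the integer equals $i$, the state between moves lies in the shell $i-1$, and only the moves $i-2$, $i-1$ and $i$ can occur. When a slot of $i-1$ begins, neither of the other two is in progress. So the move $i-1$ takes place and lowers the integer. Thus the integer drops within the time $2P_{i-1}$. The duration of the first move is bounded when $y(t_0)$ ranges over a compact subset of $\R^n_*$. Together with the last display, this gives uniform global asymptotic stability, that is, \eqref{KL}. This proves (i).

\step{6}{the Wall invariant}
By Theorem \ref{obstruction}(i), applied to the two systems just constructed, $E_{13}$ and $E_{14}$ are finitely dominated. The halves $\{z_{14}\ge0\}$ and $\{z_{14}\le0\}$ of $E_{14}$ meet along their common boundary $E_{13}$. Each half is homeomorphic to the cyclic cover of $\{q(x)+|z|^2\le0\}\subset\R^{11}\times\R^{13}$, so it projects to $\widetilde K\simeq X$ by a homotopy equivalence. We apply {\bf(W2)} and push forward by the projection $\mathrm{pr}$ to $\widetilde K$. This gives
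\[
\mathrm{pr}_*\,\sigma(E_{14})+\mathrm{pr}_*\,\sigma(E_{13})=2\,\sigma(X)\ne0,
\]
because $\sigma(X)$ has order $3$. So $\sigma(E_b)\ne0$ for some $b\in\{13,14\}$. For this $b$, Theorem \ref{obstruction}(ii) yields (iii). \qed

\subsection{Two consequences}

\begin{corollary}\label{dynamic}
Consider the system of Theorem \ref{main}, finitely many brackets $B_\nu$ of its fields, and $j\ge0$. There are no continuous maps $u^\nu$ and $v$ for which $(0,0)\in\R^n\times\R^j$ is locally asymptotically stable under
\[
\dot y=\sum_\nu B_\nu(y)\,u^\nu(y,w),\qquad\dot w=v(y,w).
\]
\end{corollary}

\begin{proof}
By Kurzweil's theorem \cite{Kur}, an asymptotically stable equilibrium of a continuous autonomous vector field has a smooth strict Lyapunov function. This function would be a local degree-$k$ CLF of the $j$-th extension for some $k$.
\end{proof}

For a ball as target, periodicity and smoothness can be had together, and the cost can be regulated in the sense of \cite{FMR1}.

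\begin{corollary}\label{ball}
Let $\T$ be the closed unit ball of $\R^n$, with $n$ as in Theorem \ref{main}, and let $\mathbf d$ be the distance from $\T$. There is a smooth driftless system on $\R^n$ such that:
\begin{itemize}
\item[(i)] under a smooth $1$-periodic feedback $\R\times\R^n\to\co A$, the distance $\mathbf d$ decays exponentially;
\item[(ii)] with controls in $A$, the system is globally asymptotically controllable to $\T$ with regulated cost, for every continuous Lagrangian satisfying $0\le l(y,a)\le\mathrm{const}\cdot\mathbf d(y)$;
\item[(iii)] there is no local $C^1$ degree-$k$ CLF for any $k$, and hence no $C^1$ degree-$k$ MRF.
\end{itemize}
\end{corollary}

\begin{proof}
In polar coordinates $(r,\omega)$, one has $f_i/|y|^D=\zeta_i(\omega)+a_i(\omega)\,r\partial_r$, with $\zeta_i$ tangent to the sphere. The feedback $|y|^Du_0$ of Step 3 depends only on $(t,\omega)$. The diffeomorphism $r\mapsto r+1$ from $\R^n_*$ onto $\R^n\setminus\T$ turns the fields into $\zeta_i+a_i\,(r-1)\partial_r$, which are smooth for $r>0$. We cut off the fields and the feedback inside the ball, and we rescale them by reciprocal constants so that the feedback takes values in $\co A$. Then (i) follows from \eqref{exp}.

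Trajectories with controls in $\co A$ are uniform limits, on $[0,1]$, of trajectories with controls in $A$. Since $e^{-1}<1/2$, from each $x\notin\T$ some control in $A$ halves $\mathbf d$ in unit time, while keeping $0<\mathbf d\le2e^c\,\mathbf d(x)$. Iterating, we obtain exponential decay and a total cost at most $\mathrm{const}\cdot\mathbf d(x)$. This is (ii).

Finally, the brackets of the fields $f_i/|y|^D$ lie in $\Lie(y)$. By Theorem \ref{main}(iv), a function as in (iii) would pull back to a local $C^1$ degree-$1$ CLF for the system of that theorem, and none exists.
\end{proof}

\begin{remark}
We do not know whether the polynomial system of Theorem \ref{main} has a stabilizer which is both periodic and continuous at the origin. No attempt was made to minimize the dimension.
\end{remark}

\section{Comparing different notions of stabilizability}\label{sec_comp}

\subsection{When time-varying stabilizability is enough}
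Let $f_1,\dots,f_m$ be homogeneous polynomial fields of positive degrees. Their orbits have tangent spaces $\Lie(y)$ \cite{Nag}, and dilations permute them. Define the cone
\[
\mathcal Z:=\{y\in\R^n_*:\ y\notin\Lie(y)\}.
\]
If $\mathcal Z$ is empty, as it is under the rank condition on $\R^n_*$, then $|y|^2$ is a degree-$k$ CLF for some $k$. We consider the following weaker hypothesis.
\begin{itemize}
\item[\bf(H)] {\it The cone $\mathcal Z$ is the union of the dilates of finitely many orbits. Each of these orbits is a closed submanifold of $\R^n_*$ and is invariant under some dilation of ratio $\lambda>1$.}
\end{itemize}
System \eqref{fields} satisfies {\bf(H)}, with $\mathcal Z=C$, the orbits $\pm E$, and $\lambda=e^{2\pi}$.

Let $E$ be one of the orbits in {\bf(H)}. The dilations preserving $E$ form a closed group. This group is $\lambda_0^{\Z}$ for some $\lambda_0>1$, since the radial direction is not tangent to $E$. Radial projection is an injective immersion of the compact manifold $E/\lambda_0^{\Z}$ into $S^{n-1}$. We call its image $N$ the {\it link} of $E$. Two links are either equal or disjoint. We write $\Wh(\pi)$ for the Whitehead group of a group $\pi$.

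\begin{theorem}\label{positive}
Assume {\bf(H)}, and assume that each link $N$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $\dim N\le2$, or $\dim N=3$ and $N$ is orientable;
\item[(b)] $\dim N\ge6$ and $\Wh(\pi_1N)=0$.
\end{itemize}
If \eqref{sys} has a time-varying stabilizer, then it has a global smooth degree-$k$ CLF for some $k$, homogeneous of degree $2$. Condition {\rm(a)} always holds when $n\le5$.
\end{theorem}

\begin{proof}
The function $\log|y|/\log\lambda_0$ on $E$ induces a map $\vartheta:N\to\R/\Z$ whose cyclic cover is $E$. This cover is connected, and it is finitely dominated by Theorem \ref{obstruction}(i). We claim that $\vartheta$ is homotopic to a submersion.

In case (b) this is the fibering theorem of Farrell and Siebenmann \cite{Far,S70}. It states that, for a closed manifold of dimension $\ge6$ with connected, finitely dominated cyclic cover, the only obstruction lies in $\Wh(\pi_1N)$. In case (a), $\vartheta_*:\pi_1N\to\Z$ is onto with finitely generated kernel. If $\dim N\le2$, this forces $N$ to be a circle, a torus or a Klein bottle, where every such homomorphism is induced by a fibration. For a closed orientable $3$-manifold the same conclusion is Stallings' theorem \cite{St2}, combined with the Poincar\'e conjecture (see \cite{AFW}).

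Hence there is a smooth $\psi:N\to\R$ such that $\log|y|+\psi(y/|y|)$ has no critical point on $E$. We extend $\psi$ from the disjoint links to the sphere, and set
\[
U(y):=|y|^2e^{2\psi(y/|y|)}.
\]
For $y\in\mathcal Z$, the differential $DU(y)$ is nonzero on $\Lie(y)$ by construction and homogeneity. For $y\in\R^n_*\setminus\mathcal Z$, the same holds because $\langle DU(y),y\rangle=2U(y)$. The brackets are homogeneous and the sphere is compact, so \eqref{HJ} holds for some $k$.

Finally, let $n\le5$. A link has infinite fundamental group, so it is not $S^4$ or $S^3$. Thus it has dimension at most $2$, or it is a closed hypersurface of $S^4$, which is orientable.
\end{proof}

\subsection{Robust degree-$k$ sample stabilizability}
We conclude with the dynamical property which does characterize smooth degree-$k$ CLFs. Here $f_1,\dots,f_m$ are arbitrary smooth fields.

Following \cite{FMR1}, let $\F^{(k)}$ be the set of {\it control labels}, that is, of signed brackets of degree $\le k$. Up to renaming of the formal variables, this set is finite. A {\it degree-$k$ feedback generator} is a map $\V:\R^n_*\to\F^{(k)}$. A label $\lambda$ of degree $\ell$ and switch number $\mathfrak s$ determines a vector field $b_\lambda$ and an $A$-valued oriented control, which executes the corresponding group commutator. Let $\Psi_{\lambda,\tau}(y)$ be the state reached from $y$ when this control has duration $\mathfrak s\,\tau^{1/\ell}$. By \cite[Lemma 2.6]{FMR2}, uniformly on compact sets,
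\begin{equation}\label{multi}
\Psi_{\lambda,\tau}(y)=y+\tau\,b_\lambda(y)+O(\tau^{1+1/k})\qquad\text{as }\tau\to0^+ .
\end{equation}

\begin{definition}[Robust feedback generator]
A {\em $\delta$-sequence} of $\V$ is a finite or infinite sequence such that
\[
y_{i+1}=\Psi_{\V(x_i),\tau_i}(y_i),\qquad x_i\ne0,\quad|x_i-y_i|\le\delta,\quad0<\tau_i\le\delta .
\]
We call $\V$ {\em robust} if there is a function $\Gamma$, with $\Gamma(R)\to0$ as $R\to0$, for which the following holds. For all $0<r<R$ there are $\delta,T>0$ such that every $\delta$-sequence with $|y_0|\le R$ is well defined, satisfies $|y_i|\le\Gamma(R)$ for all $i$, and satisfies $|y_i|\le r$ whenever $\tau_0+\dots+\tau_{i-1}\ge T$.
\end{definition}

Here $x_i$ is the measured value of $y_i$. The tolerated error does not shrink when the sampling is made faster.

\begin{theorem}\label{robust}
For each $k\ge1$, the following conditions are equivalent:
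\begin{itemize}
\item[(i)] system \eqref{sys} has a global $C^1$ degree-$k$ CLF;
\item[(ii)] it has a robust degree-$k$ feedback generator;
\item[(iii)] it has a global smooth degree-$k$ CLF.
\end{itemize}
In particular, the system of Theorem \ref{main} has no robust feedback generator of any degree.
\end{theorem}

\begin{proof}
We follow the scheme of \cite{LS}. The implication (iii)$\,\Rightarrow\,$(i) is trivial.

(i)$\,\Rightarrow\,$(ii). Let $\V(y)$ be a label which minimizes $\langle DU(y),b_\lambda(y)\rangle$. Given $0<r<R$, set $c_1:=\max_{|y|\le R}U$, and choose $c_0\in\,]0,c_1/2]$ such that $\{U\le2c_0\}\subset\{|y|\le r\}$. On the compact set $\{c_0\le U\le c_1\}$, the minimum in \eqref{HJ} is at most $-2\gamma$ for some $\gamma>0$. By \eqref{multi} and uniform continuity, if $\delta$ is small, each step starting in this set lowers $U$ by at least $\gamma\tau_i$. Also, each step starting in $\{U\le c_0\}$ ends in $\{U\le2c_0\}$. So we can take $\Gamma(R):=\max\{|y|:U(y)\le c_1\}$ and $T:=c_1/\gamma$.

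(ii)$\,\Rightarrow\,$(iii). The multifunction
\[
\mathcal K(y):=\co\big\{b_\lambda(y):\ y\in\overline{\V^{-1}(\lambda)}\big\}
\]
is upper semicontinuous on $\R^n$, with nonempty compact convex values. Let $y(\cdot)$ solve $\dot y\in\mathcal K(y)$ on $[0,S]$, with $|y(0)|\le R$. By Filippov's selection lemma, $\dot y=\sum_\lambda\mu_\lambda(t)b_\lambda(y)$ for measurable convex weights such that $\mu_\lambda(t)>0$ only if $y(t)\in\overline{\V^{-1}(\lambda)}$.

Divide $[0,S]$ into intervals of equal length $\varepsilon$. For each interval $J$ in turn, apply successively the maps $\Psi_{\lambda,\tau}$ with $\tau=\int_J\mu_\lambda$, omitting those with $\tau=0$. By \eqref{multi}, the error per interval is $o(\varepsilon)$. The $b_\lambda$ are locally Lipschitz, so Gronwall's lemma shows that the resulting sequence, started at $y(0)$, approaches $y(\cdot)$ uniformly as $\varepsilon\to0$. Every label used on $J$ is a value of $\V$ at points arbitrarily close to $y(J)$. Hence, for any given $\delta$, this is a $\delta$-sequence when $\varepsilon$ is small.

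It follows that $|y(S)|\le\Gamma(R)$, and that $|y(S)|\le r$ if $S\ge T$. Thus the inclusion is strongly globally asymptotically stable. By the converse theorem of Clarke, Ledyaev and Stern \cite{CLS}, it has a smooth, proper, positive definite function $U$ with $\langle DU(y),v\rangle<0$ for all $y\ne0$ and $v\in\mathcal K(y)$. Taking $v=b_{\V(y)}(y)$ gives \eqref{HJ}.
\end{proof}

\end{document}
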